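# An Elementary Proof of the Risk Bound for Multiscale Density Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The main theorem of Willett and Nowak states that penalized likelihood estimation with free-degree polynomials on recursive dyadic partitions has squared Hellinger risk $O((\log^2 n/n)^{2\alpha/(2\alpha+1)})$ for Besov densities of any smoothness $\alpha>0$. This paper gives a short, direct proof for the same estimator, penalty and densities. It uses no prefix code, Kraft inequality or relocation of knots, and it imports neither an oracle inequality nor a theorem of nonlinear approximation. The estimation error is controlled by Jensen's inequality and the volume of a Euclidean ball. The approximation error is controlled by two geometric series. The only quoted result is Whitney's inequality for polynomial approximation on a uniform grid.**

Keywords: Besov spaces, complexity regularization, density estimation, Hellinger distance, piecewise polynomial approximation

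## I. Risk Bounds for Multiscale Density Estimation

A density or Poisson intensity may be smooth over most of its domain and irregular in a few places. Willett and Nowak [1] estimate such functions by letting the data select both a dyadic partition and a polynomial degree on each cell. Their Theorem 1 says that this procedure comes within a logarithmic factor of the minimax rate without knowing any bound on the smoothness.

This paper makes two contributions. First, it derives that theorem from three elementary lemmas, all proved in full. Second, it covers the penalty exactly as the theorem states it, whereas the oracle inequality used in [1] requires the penalty to be doubled.

### A. Problem Formulation

Let $x_1,\ldots,x_n$ be independent samples from a density $f$ on $[0,1]$. Given a finite set $\Gamma_n$ of candidate densities and a penalty, the estimate $\widehat f$ is any minimizer over $\Gamma_n$ of

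$$L(g)\equiv-\sum_{i=1}^n\log g(x_i)+\mathrm{pen}(g). \tag{1}$$

Logarithms without a subscript are natural. The squared Hellinger distance and the Kullback-Leibler divergence are

$$H^2(f,g)\equiv\int(\sqrt f-\sqrt g)^2,\qquad K(f,g)\equiv\int f\log(f/g).$$

### B. Relation to Earlier Analyses

The closest work is the original proof [1, Appendix I], which is the only earlier proof of this theorem known to us. It constructs a prefix code and invokes the Li-Barron bound [2], as extended by Kolaczyk and Nowak [3]. It then quotes the Jackson theorem for free-knot approximation [4], [5]. The resulting approximant is followed through knot shifting, quantization, clipping, normalization and dyadic repartitioning, with a further quoted lemma for the normalization.

Three points in that argument need repair.

- Its oracle inequality [1, Theorem 5] concerns $2\,\mathrm{pen}$, while the estimator uses $\mathrm{pen}$. For the undoubled penalty, the Kraft inequality alone yields no Hellinger rate [6].
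- Its quantization estimate [1, Lemma 4] contributes $d^2/n$ to the risk for $d$ coefficients. At the chosen $d$, this exceeds the target rate.
- Its divergence estimate [1, Lemma 3] needs a positive lower bound on the quantized density, which clipping at zero does not supply.

None of these difficulties arises below.

Akakpo [7] treats dyadic piecewise polynomial selection by penalized least squares. Her approximation results assume $\alpha>1/p-1/2$, which excludes the critical case $\alpha=1/p-1/2$ considered here.

Several ideas in our proof are borrowed. Like [1], we follow Barron and Cover [8] in comparing the estimator with one good candidate. Lemma 1 is a variant of their bound and of its refinements by Li and Barron [2], Zhang [6], and Brinda and Klusowski [9]. Summing a power less than one of the weights $e^{-\mathrm{pen}}$ also goes back to [8]. The first step of Lemma 3 reproves the required case of Petrushev's Jackson theorem [4]. It thresholds a multiscale expansion as in [10], and splits a sum at a point-dependent scale in the manner of Hedberg [11]. Counting lattice points by volume and projecting by a shifted truncation are standard devices. What we add is the way these are combined.

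### C. A Direct Approach

Two observations shorten the analysis. First, by Parseval's identity, the coefficient vectors of the candidates lie in a ball. There are therefore at most $(Cn/k)^{k/2}$ candidates with $k$ coefficients. This count replaces the coding argument, and the factor $k^{-k/2}$ is what permits the undoubled penalty.

Second, an approximant can be turned into a density with the right bounds *before* quantization, at no cost in $L_2$. After that, no knot has to be moved and no clipping takes effect.

Section II specifies the estimator, Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. The Multiscale Estimator

A recursive dyadic partition (RDP) $\mathcal P$ is obtained from $[0,1]$ by repeated bisection. A *model* consists of an RDP of depth at most $J\equiv\lceil\log_2(n/\log_2n)\rceil$ and an order $r_I\ge1$ for each cell $I$, with $k\equiv\sum_Ir_I<n$. The functions in the model are polynomials of degree less than $r_I$ on each $I$. We expand them in the orthonormal Legendre bases $T_{I,\nu}$, $0\le\nu<r_I$, which satisfy

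$$\|T_{I,\nu}\|_\infty=\sqrt{(2\nu+1)/|I|}. \tag{2}$$

Let $h$ belong to a model and let $B\ge\|h\|_\infty$, so that the coefficients of $h$ lie in $[-B,B]$. Round each coefficient to the nearest of $N\equiv\lfloor\sqrt n\rfloor$ levels. The positions of the levels are left implicit in [1]. We use the uniform quantizer, whose levels are the midpoints of $N$ equal subintervals of $[-B,B]$. Call the rounded function $[h]$, and put

$$Q_B(h)\equiv[h]_+\Big/\int[h]_+$$

whenever the denominator is positive. Normalization cancels the scale $B$. A candidate is thus specified by its model and the indices of its $k$ levels. Its penalty is

$$\mathrm{pen}(g)\equiv(2|\mathcal P|+k-1)\log2+\frac k2\log n. \tag{3}$$

Fix $0<C_\ell\le C_u<\infty$. The class $\Gamma_n$ defined in [1, Appendix I] starts from the piecewise polynomial densities with values in $[C_\ell,C_u]$. Their knots are moved to the dyadic grid, and $Q_B$ is applied, with $B$ the uniform bound called $C_s$ there. We use only two properties of this class.

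- **(G1)** Every candidate is $Q_B(h)$ for some $h$ in its model and some $B\ge\|h\|_\infty$.
- **(G2)** If $h$ is a density in a model and $C_\ell\le h\le C_u$, then $Q_B(h)$, when defined, is a candidate with that model. Here the scale $B$ assigned to $h$ is at most a constant $B_0$.

Property (G2) holds because the knots of such an $h$ are already on the grid. For the choice $B=\sup h$ made in [1], one has $B_0=C_u$.

## III. Error Analysis

We use the standard definition of Besov spaces by moduli of smoothness, as in the survey [5] to which [1] refers. Put $r\equiv\lfloor\alpha\rfloor+1$. Let $\omega_r(f,t)_p$ be the supremum of the $L_p$ (quasi-)norms of the $r$th differences of $f$ with step at most $t$. Then $f\in L_p$ belongs to $B^\alpha_q(L_p([0,1]))$ if

$$|f|_{\alpha,p,q}\equiv\Big(\sum_{j\ge0}\big[2^{j\alpha}\omega_r(f,2^{-j})_p\big]^q\Big)^{1/q}<\infty.$$

The one result we quote is Whitney's inequality on a uniform grid [12, Ch. 12]; see [13] for $p<1$.

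*For $0<p<\infty$, $f\in L_p([0,1])$ and $j\ge0$, there is a function $S_j$, polynomial of degree less than $r$ on each dyadic interval of length $2^{-j}$, such that $\|f-S_j\|_p\le C(r,p)\,\omega_r(f,2^{-j})_p$.*

When $q\le p$, the inclusion $\ell_q\subset\ell_p$ therefore gives

$$\sum_{j\ge0}2^{j\alpha p}\|f-S_j\|_p^p\le C(r,p)^p\,|f|_{\alpha,p,q}^p \tag{4}$$

(compare [7, Proposition 2]). This concerns only nonadaptive approximation in $L_p$. The passage to adaptive approximation in $L_2$ is proved in Lemma 3.

### A. Upper Bound on the Risk

**Theorem 1 (Willett and Nowak)** *Let $\alpha>0$, $1/p=\alpha+1/2$ and $0<q\le p$. Let $f$ be a density with $|f|_{\alpha,p,q}\le R$ and $C_\ell\le f\le C_u$. Let $\widehat f$ minimize (1), with penalty (3), over any class $\Gamma_n$ satisfying (G1) and (G2). Then for all $n\ge n_0$,*

$$\mathbb E\big[H^2(f,\widehat f)\big]\le C\rho_n,\qquad \rho_n\equiv\left(\frac{\log_2^2n}{n}\right)^{\frac{2\alpha}{2\alpha+1}},$$

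*where $C$ and $n_0$ depend only on $\alpha,R,C_\ell,C_u$ and $B_0$.*

The proof is in Appendix I.

**Remark 1** The proof uses the penalty only through the inequalities

$$\tfrac k2\log n\le\mathrm{pen}(g)\le Ck\log n. \tag{5}$$

It therefore applies equally to twice the penalty (3), and to the bare penalty $\frac k2\log n$, which charges nothing for the partition.

### B. Consequences

**Corollary 1** *Under the hypotheses of Theorem 1, $\mathbb E\|f-\widehat f\|_1\le C\rho_n^{1/2}$.*

The pruning algorithm of [1] limits the order on each cell to the number of observations in that cell. This data-dependent restriction does not affect the rate.

**Corollary 2** *Theorem 1 remains true if (1) is minimized only over the candidates for which each cell $I$ contains at least $r_I$ observations.*

Both corollaries are proved in Appendix II.

## IV. Conclusions

The near minimax rate of the free-degree estimator follows from an exponential moment, a lattice point count and one explicit approximant. The proof also displays the source of each logarithm in $\rho_n$: one is the depth of the tree, and the other is the price of a coefficient. The piecewise analytic and platelet bounds of [1] are separate results and have not been treated here.

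## Appendix I
## Proof of the Hellinger Risk Bound

**Proof of Theorem 1** We bound the risk in terms of one candidate, count the candidates, and construct a good one. Throughout, $C$ denotes a constant that depends only on the parameters listed in the theorem and may change from line to line.

**Lemma 1** *Let $0<\varepsilon<1/2$, and fix $g_0\in\Gamma_n$ with $K(f,g_0)<\infty$. Any estimator $\widehat f\in\Gamma_n$ with $L(\widehat f)\le L(g_0)$ satisfies*

$$\varepsilon\,\mathbb E\big[H^2(f,\widehat f)\big]\le K(f,g_0)+\frac{\mathrm{pen}(g_0)+\log Z}{n},\qquad Z\equiv\sum_{g\in\Gamma_n}e^{-(1-\varepsilon)\mathrm{pen}(g)}.$$

**Proof of Lemma 1** For any density $g$, the weighted arithmetic-geometric mean inequality gives

$$\int g^{1-\varepsilon}f^\varepsilon\le\int\big(2\varepsilon\sqrt{fg}+(1-2\varepsilon)g\big)=1-\varepsilon H^2(f,g)\le e^{-\varepsilon H^2(f,g)}.$$

Put $\Lambda(g)\equiv\sum_i\log\big(g(x_i)/f(x_i)\big)-\mathrm{pen}(g)$. By the last display and independence,

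$$W\equiv\sum_{g\in\Gamma_n}\exp\big\{(1-\varepsilon)\Lambda(g)+\varepsilon nH^2(f,g)\big\}$$

has mean at most $Z$. Keeping only the term $g=\widehat f$ and using $\Lambda(\widehat f)\ge\Lambda(g_0)$, we get

$$(1-\varepsilon)\Lambda(g_0)+\varepsilon nH^2(f,\widehat f)\le\log W.$$

Now take expectations. Jensen's inequality gives $\mathbb E\log W\le\log Z$, and $-\mathbb E\Lambda(g_0)=nK(f,g_0)+\mathrm{pen}(g_0)\ge0$. ■

**Lemma 2** *For an absolute constant $C_0$, we have $\log Z\le\log n+C_0n^\varepsilon$.*

**Proof of Lemma 2** There are at most $8^k$ models with $k$ coefficients. Indeed, the orders, read from left to right, form one of the $2^{k-1}$ compositions of $k$. This fixes the number of leaves, which is at most $k$, and there are at most $4^k$ binary trees with that many leaves.

Fix a model, and measure coefficients in units of the quantization step $2B/N$. Distinct candidates then correspond to distinct points in a fixed translate of $\mathbb Z^k$. By (G1) and Parseval's identity, each point is the rounding of a vector of length at most $N/2$. The unit cubes centered at these points have disjoint interiors and lie in the ball of radius $N/2+\sqrt k\le2\sqrt n$ about the origin. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so there are at most $(8\pi en/k)^{k/2}$ such points.

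Hence at most $(C_0n/k)^{k/2}$ candidates have $k$ coefficients, where $C_0=512\pi e$. By (5) and the inequality $y\le e^y$,

$$Z\le\sum_{k<n}\left(\frac{C_0n^\varepsilon}{k}\right)^{k/2}\le n\,e^{C_0n^\varepsilon/2}.\qquad■$$

**Lemma 3** *For all integers $m,D\ge1$, there are an RDP $\mathcal P$ of depth at most $D$ and a density $h$, polynomial of degree less than $r$ on each cell, such that*

$$C_\ell\le h\le C_u,\qquad|\mathcal P|\le CmD,\qquad\|f-h\|_2^2\le C\big(m^{-2\alpha}+m2^{-D}\big).$$

**Proof of Lemma 3** *Step 1: threshold.* Take $S_j$ from (4) and set $S_{-1}\equiv0$. For a dyadic interval $I$ of length $2^{-j}$, define

$$u_I\equiv(S_j-S_{j-1})1_I,\qquad w_I\equiv\big(|I|^{1/2}\|u_I\|_\infty\big)^p.$$

By (4), $\sum_j|f-S_j|^p$ is integrable. So $S_j\to f$, and $f=\sum_Iu_I$, almost everywhere.

Polynomials of degree less than $r$ form a finite-dimensional space, so $\|u_I\|_\infty^p\le C|I|^{-1}\|u_I\|_p^p$. Since $1-p/2=\alpha p$, the bound (4) and $f\le C_u$ give

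$$\sum_Iw_I\le C\sum_{j\ge0}2^{j\alpha p}\|S_j-S_{j-1}\|_p^p\le C.$$

Let $s$ be the sum of those $u_I$ with $w_I>1/m$. There are at most $Cm$ of them. Thus $s$ is a piecewise polynomial of degree less than $r$ with at most $Cm$ knots.

Put $G\equiv\sum_Iw_I1_I/|I|$, so that $\int G\le C$. A discarded interval of length $2^{-j}$ containing $x$ has $w_I\le\min\{1/m,\,2^{-j}G(x)\}$, and $|u_I(x)|\le2^{j/2}w_I^{\alpha+1/2}$. Therefore, almost everywhere,

$$|f-s|\le m^{-\alpha-1/2}\sum_{2^j\le mG}2^{j/2}+G^{\alpha+1/2}\sum_{2^j>mG}2^{-j\alpha}\le Cm^{-\alpha}G^{1/2}.$$

Squaring and integrating gives $\|f-s\|_2^2\le Cm^{-2\alpha}$.

*Step 2: project.* Let $v\equiv\min\{C_u,\max\{C_\ell,s+c\}\}$, with the constant $c$ chosen so that $\int v=1$. This is possible because $\int v$ varies continuously from $C_\ell\le1$ to $C_u\ge1$ as $c$ increases.

At each point, $v$ lies between $f$ and $s+c$. Since $\int(f-v)=0$,

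$$\|f-v\|_2^2\le\int(f-v)(f-s-c)=\int(f-v)(f-s).$$

The Cauchy-Schwarz inequality now gives $\|f-v\|_2\le\|f-s\|_2$. A nonconstant piece of $s+c$ meets each of the levels $C_\ell$ and $C_u$ fewer than $r$ times, so $v$ still has at most $Cm$ knots.

*Step 3: bisect.* Starting from $[0,1]$, bisect every interval that is longer than $2^{-D}$ and has a knot of $v$ in its interior. At most $Cm$ intervals are bisected at each level, so the resulting partition has $|\mathcal P|\le CmD$.

At most $Cm$ cells still have an interior knot, and each has length $2^{-D}$. Obtain $h$ by replacing $v$ with its mean on each of these cells. This preserves the bounds and the integral, and $\|v-h\|_2^2\le Cm2^{-D}$. ■

To finish the proof of the theorem, apply Lemma 3 with

$$m=\big\lceil(n/\log_2^2n)^{1/(2\alpha+1)}\big\rceil,\qquad D=\big\lfloor\log_2(n/\log_2^2n)\big\rfloor,$$

and give every cell the order $r$. For large $n$, we have $1\le D\le J$ and $k=r|\mathcal P|\le r2^D<n$, so this is a model. Moreover $m^{-2\alpha}\le\rho_n$, $\;m\log_2^2n\le2n\rho_n$ and $k\le Cm\log n$. Hence

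$$\|f-h\|_2^2\le C\rho_n,\qquad k\log n\le Cn\rho_n. \tag{6}$$

Let $u\equiv[h]$, rounded at the scale $B\le B_0$ of (G2). Rounding moves each coefficient by at most $B_0/N$. By Parseval's identity and (2),

$$\|u-h\|_2^2\le\frac{Ck}n\le C\rho_n,\qquad\|u-h\|_\infty\le C\sqrt{\frac{2^D}n}\le\frac C{\log_2n}.$$

For large $n$, it follows that $u\ge C_\ell/2$. No clipping occurs, and $g_0\equiv u/\int u$ belongs to $\Gamma_n$ by (G2). Applying $\log y\le y-1$ to both logarithms below, and using $\int f=1$, we obtain

$$K(f,g_0)=\int f\log\frac fu+\log\int u\le\int\frac{(f-u)^2}u\le\frac2{C_\ell}\|f-u\|_2^2\le C\rho_n.$$

By (5) and (6), $\mathrm{pen}(g_0)\le Cn\rho_n$. Finally, take $\varepsilon=1/(2\alpha+2)$. Lemma 2 gives $\log Z\le Cn^{1/(2\alpha+1)}\le Cn\rho_n$. All three terms in Lemma 1 are now at most $C\rho_n$, which proves the theorem. ■

## Appendix II
## Proofs of the Corollaries

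**Proof of Corollary 1** The Cauchy-Schwarz inequality gives

$$\|f-g\|_1\le H(f,g)\,\|\sqrt f+\sqrt g\|_2\le2H(f,g).$$

Hence $\mathbb E\|f-\widehat f\|_1\le2\big(\mathbb E[H^2(f,\widehat f)]\big)^{1/2}$, and Theorem 1 applies. ■

**Proof of Corollary 2** Take $D$ and $g_0$ from Appendix I. Let $E$ be the event that every dyadic interval of length $2^{-D}$ contains at least $r$ observations. Each count is binomial with mean at least $C_\ell\log_2^2n$, which exceeds $2r$ for large $n$. Chernoff's bound and a union bound then give

$$\mathbb P(E^c)\le n\exp\big(-C_\ell\log_2^2n/8\big)\le1/n$$

for large $n$.

On $E$, the candidate $g_0$ obeys the restriction. So Lemma 1 applies to the estimator that equals $\widehat f$ on $E$ and $g_0$ elsewhere, and its risk is at most $C\rho_n$. Since $H^2\le2$, the risk of $\widehat f$ is larger by at most $2/n$. ■
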